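# Statistical Query Boosting with a Number of Queries Independent of ε and Nearly Linear in 1/γ

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of statistical queries needed to turn a weak learner into a strong one. Suppose that the weak learner asks $N$ queries of tolerance $\tau$ and has advantage $\gamma$. Aslam and Decatur reach error $\varepsilon$ with $O(N\gamma^{-4}\log^2\frac1\varepsilon)$ queries, and smooth boosting does so with $O(N\gamma^{-2}\log\frac1\varepsilon)$ real-valued queries.

In the model of Aslam and Decatur, where learners are deterministic and distribution-free, we show that $\mathrm{poly}(N,\log\frac1\tau)/\gamma$ Boolean queries of tolerance $\Omega(\tau\varepsilon/N^2)$ suffice. Our bounds on the number of queries and on the size of the query space do not depend on $\varepsilon$, and the exponent of $1/\gamma$ is optimal. The improvement in $\gamma$ can be had in polynomial time, and over the Boolean cube so can the improvement in $\varepsilon$. Neither is possible for randomized weak learners in general.

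## 1 Introduction

In the PAC model of Valiant (1984), a learner must approximate an unknown function to any requested error $\varepsilon$ under an unknown distribution. Schapire (1990) proved that it is enough to have a *weak* learner, whose error is at most $\frac12-\gamma$. Freund (1995) showed that about $\gamma^{-2}\log\frac1\varepsilon$ calls to the weak learner are sufficient and, in general, necessary.

The Statistical Query (SQ) model of Kearns (1998) gives the learner approximate expectations in place of examples. Aslam and Decatur (1998) carried boosting over to this model. Their main result is that, as a function of $\varepsilon$, every SQ learnable class can be learned with $O(\log^2\frac1\varepsilon)$ queries of tolerance $\Omega(\varepsilon/\log\frac1\varepsilon)$, drawn from a space of VC-dimension $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$.

Later smooth boosters (Domingo and Watanabe, 2000; Servedio, 2003; Barak, Hardt and Kale, 2009) lead to $O(N\gamma^{-2}\log\frac1\varepsilon)$ real-valued queries of tolerance $\Omega(\tau\varepsilon)$. This is the best general bound known to us. Two works get below Freund's number of *calls* under extra assumptions. Alon, Gonen, Hazan and Moran (2021) make $\tilde O(1/\gamma)$ calls when the weak hypotheses come from a class of bounded VC-dimension. They must then learn how to combine the hypotheses, and a dimension of that class enters the exponent of their sample bound. Prairie and Tan (2026) make $O(\log\frac1\varepsilon)$ calls for classes closed under XOR, using about $\gamma^{-2}\log\frac1\varepsilon$ further labelled examples. Neither work bounds the number of statistical queries.

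We show that in the model of Aslam and Decatur, the factor $\log\frac1\varepsilon$ can be removed and $\gamma^{-2}$ can be replaced by $\gamma^{-1}$. Nothing is assumed about the class or the weak hypotheses, and every query is counted. The table omits constant factors and writes $L=\log_2(N/\tau)$. Theorem 3 is the main result.

| | Queries | Type | Tolerance | Polynomial time |
|---|---|---|---|---|
| Aslam and Decatur | $N\gamma^{-4}\log^2\frac1\varepsilon$ | Boolean | $\tau\varepsilon/\log\frac1\varepsilon$ | yes |
| Smooth boosting | $N\gamma^{-2}\log\frac1\varepsilon$ | real | $\tau\varepsilon$ | yes |
| Theorem 1 | $N\sqrt{\log N}\,\tau^{-3/2}\log\frac1\varepsilon$ | real | $\tau\varepsilon$ | yes |
| Theorem 2 | $N^7L\,\gamma^{-1}\log\frac1\varepsilon$ | real | $\tau\varepsilon/N^2$ | yes |
| Theorem 3(a) | $N^{10}L^2\,\gamma^{-1}$ | Boolean | $\tau\varepsilon/N^2$ | not claimed |
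| Theorem 3(b) | $N^4L\min\{\gamma^{-2},N/\tau\}$ | Boolean | $\tau\varepsilon$ | not claimed |
| Theorem 4, on $\{0,1\}^n$ | $\mathrm{poly}(n,N,L,1/\gamma)$ | Boolean | $\tau\varepsilon$ | yes |

With respect to $\varepsilon$, the three bounds of Aslam and Decatur thus become $O(1)$, $\Omega(\varepsilon)$ and $O(1)$, all of which are optimal. This may seem to conflict with their lower bound of order $\log\frac1\varepsilon$ on the number of queries. Their hard class, however, lives on an infinite domain and is learned with an additional oracle for unlabelled examples (their note 8). Section 5.3 returns to this point.

Our boosters use the *queries* of the weak learner as well as its hypothesis. No hypothesis has an advantage when positive and negative examples look alike. If we answer the weak learner as though they did, its queries must contain a proof that they do not. For a deterministic learner this proof covers every reweighting of the negative examples at once, which makes it much stronger than a single correlation.

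Running an SQ algorithm on fictitious answers is a standard device (Kearns, 1998; Bshouty and Feldman, 2002; Feldman, 2017). The use closest to ours is that of Daniely and Feldman (2019), who combine label symmetry with duality to obtain margin bounds from non-adaptive learners. Other borrowed tools are credited where they appear.

Section 2 defines the model, and Section 3 presents the form of smooth boosting that we need. Section 4 improves the dependence on $\gamma$. Section 5 removes the dependence on $\varepsilon$ and gives lower bounds. Section 6 lists what remains open.

## 2 The Learning Model

In this section we fix definitions and record three elementary facts.

### 2.1 Weak and Strong SQ Learning

Let $\mathcal F$ be a class of functions from $X$ to $\{-1,1\}$. If the class is parameterized by instance length and target size, we fix both. A target $f\in\mathcal F$ and a distribution $D$ on $X$ are unknown.

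A *real query* is a function $\varphi:X\times\{-1,1\}\to[-1,1]$. It is *Boolean* if its values lie in $\{0,1\}$. When it is asked with tolerance $\xi$, any number within $\xi$ of $\mathbf E_D\,\varphi(x,f(x))$ is a *valid* answer.

As in Aslam and Decatur (1998, Definition 2 and Appendix C), algorithms are deterministic and have no other access to $D$. They must succeed for all $f$, all $D$ and all valid answers. The *query space* $\mathcal Q$ is the set of queries which an algorithm may ask for a given $\varepsilon\le\frac12$. Running times count real arithmetic at unit cost.

**Definition 1** *An $(N,\tau,\gamma)$ weak learner for $\mathcal F$, where $0<\tau\le1$ and $0<\gamma\le\frac12$, asks at most $N$ Boolean queries of tolerance at least $\tau$. It outputs $h:X\to\{-1,1\}$ with $\Pr_D[h\ne f]\le\frac12-\gamma$.*

**Lemma 1** *An $(N,\tau,\gamma)$ weak learner yields an $(N,\tau/4,\max\{\gamma,\tau/4\})$ weak learner.*

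**Proof:** Answer its queries to within $\tau/4$, and let $e$ be the error of its output $h$. If $e>0$, choose $x_0$ with $h(x_0)\ne f(x_0)$. The same answers are within $\tau$ of the truth for the distribution $(1-\tau/2)D+(\tau/2)\delta_{x_0}$. Hence $(1-\tau/2)e+\tau/2\le\frac12$, which gives $e\le\frac12-\tau/4$. $\square$

From now on $W$ is an $(N,\tau,\gamma)$ weak learner with $\tau\le\min\{\gamma,\frac14\}$ which asks exactly $N\ge2$ queries. We put
$$k=N+2,\qquad L=\log_2(N/\tau).$$
We will give $W$ answers that may not be valid for any distribution. If it exceeds its resource bounds, we cut it off and use default queries and a default hypothesis. This never happens while the answers given so far are valid for $f$ and some distribution.

For a signed measure $\mu$ we write $\mu[u]=\int u\,d\mu$, coordinatewise if $u$ is vector-valued. We write $w\mu$ for the measure with density $w$ with respect to $\mu$. Let $D^+$ and $D^-$ be the unnormalized restrictions of $D$ to $f^{-1}(1)$ and $f^{-1}(-1)$, and let
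$$\beta=D^+-D^-.$$
For a known function $u$ with $|u|\le1$, each of $D^+[u]$, $D^-[u]$ and $\beta[u]$ can be estimated by one real query.

### 2.2 Simulating Queries

The next lemma is a variant of Lemma 1 of Aslam and Decatur.

**Lemma 2** *If $|b|\le c$ and $c,\hat c>0$, then $|\hat b/\hat c-b/c|\le(|\hat b-b|+|\hat c-c|)/\hat c$. In particular, for $\xi\le1$, estimates of $b$ and $c$ within $c\xi/3$ determine $b/c$ within $\xi$.*

**Proof:** The difference equals $\big((\hat b-b)+(b/c)(c-\hat c)\big)/\hat c$. $\square$

**Lemma 3** *Suppose that a real query vanishes for $x\notin U$, and that $D(U)\le m$. It can be answered within $\delta\le m$ using $O(\log(2m/\delta))$ Boolean queries of tolerance $\delta/4$.*

**Proof:** Expand its positive and negative parts in binary, each in the form $\sum_{j\ge1}2^{-j}\chi_j$. Keep $\lceil\log_2(2m/\delta)\rceil$ digits and query each one. Truncation contributes error at most $\delta/2$, and so do the answers. $\square$

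## 3 Smooth Boosting with Real-Valued Hypotheses

This section assembles known ideas. It uses real-valued weak hypotheses (Schapire and Singer, 1999), the capped weights of Domingo and Watanabe (2000), and a margin offset of the kind found in soft-margin boosting (Warmuth, Glocer and Rätsch, 2007).

**Definition 2** *The gain of $v:X\to[-\frac12,\frac12]$ is $G(v)=\beta[v]-D[v^2]$. A $(q,\xi,\theta)$ step is an algorithm which, for all $f\in\mathcal F$ and all $D$, finds a function of gain at least $\theta$ using at most $q$ real queries of tolerance at least $\xi$. Here $q\ge1$ and $\xi\le1$. The cost of the step is $C=q/\theta$.*

No gain exceeds $\frac14$, so $\theta\le\frac14$.

**Lemma 4** *Suppose that we have a $(q,\xi,\theta)$ step, a set $U\subseteq X$ and a number $m\ge\max\{D(U),\varepsilon\}$. Then we can find $h$ with $D(U\cap\{h\ne f\})\le\varepsilon$ using $O(\theta^{-1}\log(2m/\varepsilon))$ runs of the step and $O(C\log(2m/\varepsilon))$ real queries in all. The queries have tolerance $\Omega(\xi\varepsilon)$ and vanish outside $U$.*

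**Proof:** Let $\phi(z)=e^{-z}$ for $z\ge0$ and $\phi(z)=1-z$ for $z<0$. Let $w(z)=-\phi'(z)=\min\{1,e^{-z}\}$. We have $\phi''\le w$ away from $0$, and $w(z+t)\le e^{|t|}w(z)$. Hence
$$\phi(z+t)\le\phi(z)-w(z)(t-t^2)\qquad\text{for }|t|\le\tfrac12.\tag{1}$$

Put $\kappa=\varepsilon/2$. We maintain a function $H$ and a number $b$, with potential
$$\Psi=D[1_U\,\phi(fH+b)]+\kappa b.$$
Initially $H=0$ and $b=\ln(m/\kappa)$, so $\Psi\le\kappa+\kappa\ln(m/\kappa)$. A round proceeds as follows.

1. Estimate $D(U\cap\{fH\le0\})$ within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, output the sign of $H$.
2. Estimate $Z=D[1_U\,w(fH+b)]$ within $\kappa/8$. If the estimate is at most $3\kappa/8$, decrease $b$ by $\frac12$.
3. Otherwise run the step on the distribution $1_U\,w(fH+b)D/Z$, and add its output to $H$.

If $b$ is decreased, then $Z\le\kappa/2$, and by (1) the potential changes by at most $\frac34Z-\kappa/2\le-\kappa/8$. If the step is run, then $Z\ge\kappa/4$. By Lemma 2, each of its queries can be answered with two queries of tolerance $\xi\kappa/12$. By (1), the potential falls by at least $Z\theta$. So every completed round lowers $\Psi$ by at least $\kappa\theta/4$.

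If a round does not stop in item 1, then $fH\le0$ on a subset of $U$ of mass at least $\kappa$. Since $\phi$ is positive and decreasing and $\phi(b)\ge1-b$, at that moment $\Psi\ge\kappa\phi(b)+\kappa b\ge\kappa$. At most $4\theta^{-1}\ln(m/\kappa)+1$ rounds are therefore completed. $\square$

The *plain step* runs $W$ and returns $\gamma h$. Its gain is at least $2\gamma^2-\gamma^2$, so it is an $(N,\tau,\gamma^2)$ step. With $U=X$ and $m=1$, it gives the smooth boosting bound of the introduction.

## 4 Boosting from the Queries of the Weak Learner

In this section we construct two steps of larger gain.

Both begin with an estimate $\hat p$ of $p=D^+[1]$, accurate to $1/100$ or better. If $\hat p\notin[0.3,0.7]$, then the constant $\frac18\mathrm{sign}(\hat p-\frac12)$ has gain at least $1/40$, and the step returns it. We may therefore assume that $\hat p\in[0.3,0.7]$ and $p\in[0.29,0.71]$.

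### 4.1 Turning a One-Sided Correlation into Gain

A correlation $\beta[u]=r$ ordinarily gives gain of order $r^2$. We show that it gives gain of order $r$ when $u$ is small on the negative examples, even if $u$ is an unknown combination of known functions.

We use Theorem 2.2 of d'Aspremont (2008), specialized to the entropy prox-function. Let $J$ be concave on the probability simplex in $\mathbb R^M$, with a gradient that is $O(1)$-Lipschitz from $\ell_1$ to $\ell_\infty$. Given $T$ gradient evaluations, each accurate to $\delta$ in $\ell_\infty$, Nesterov's method finds a point at which $J$ is within $O(T^{-2}\log M+\delta)$ of its maximum. Feldman, Guzmán and Vempala (2017) earlier used such methods in the SQ model.

**Lemma 5** *Let $u_1,\dots,u_k:X\to[-1,1]$ and $r\in(0,1]$ be known. Suppose that some $u^*=\sum_j\zeta^*_ju_j$ with $\|\zeta^*\|_1\le1$ satisfies*
$$\beta[u^*]\ge r\qquad\text{and}\qquad\beta[u^*]\ge\tfrac12D^-[|u^*|].$$
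*Then a function of gain at least $r/80$ can be found with $O(k\min\{k,\sqrt{(\log k)/r}\})$ real queries of tolerance $\Omega(r)$.*

**Proof:** For $\|\zeta\|_1\le1$, put $u_\zeta=\sum_j\zeta_ju_j$ and $J(\zeta)=\beta[u_\zeta]-D^-[u_\zeta^2]$. The function $J$ is concave, and
$$J(\zeta^*/4)\ge\tfrac14\beta[u^*]-\tfrac1{16}D^-[|u^*|]\ge\tfrac18\beta[u^*]\ge r/8.$$
Its partial derivatives are $\beta[u_j]-2D^-[u_ju_\zeta]$, so its gradient is $2$-Lipschitz from $\ell_1$ to $\ell_\infty$.

Write $\zeta=\pi^+-\pi^-$ with $(\pi^+,\pi^-)$ in the simplex of $\mathbb R^{2k}$. By the result just quoted, $O(\sqrt{(\log k)/r})$ gradients of accuracy $\Omega(r)$ give a point $\zeta$ with $J(\zeta)\ge r/16$. Each gradient takes $O(k)$ queries. Alternatively, all the gradients can be computed from one set of estimates of the $O(k^2)$ numbers $\beta[u_j]$ and $D^-[u_iu_j]$.

Let $u=u_\zeta$ and $v=(u+u^2/2)/5$. Then $|v|\le\frac3{10}|u|$, and
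$$\beta[u+u^2/2]=J(\zeta)+D^-[u^2]+\tfrac12\big(D^+[u^2]-D^-[u^2]\big)=J(\zeta)+\tfrac12D[u^2].$$
It follows that $G(v)\ge J(\zeta)/5+(\frac1{10}-\frac9{100})D[u^2]\ge r/80$. $\square$

### 4.2 Boosting via Mirror Runs

Let $y\in\{-1,1\}$, and let $\mu$ be a distribution on $f^{-1}(y)$. In a *mirror run on $\mu$*, we answer each query $\chi_i$ of $W$ with the average of estimates of $\mu[\chi_i(\cdot,1)]$ and $\mu[\chi_i(\cdot,-1)]$, each accurate to $\tau/2$. If $h$ is the output, the *feature map* of the run is
$$\Phi(x)=\big(\chi_1(x,-y),\dots,\chi_N(x,-y),\,1_{\{h(x)=1\}}\big)\in\{0,1\}^{N+1}.$$

**Lemma 6** *Every distribution $\nu$ on $f^{-1}(-y)$ satisfies $\|\nu[\Phi]-\mu[\Phi]\|_\infty>\tau$.*

**Proof:** Suppose that $\nu$ does not. Then every answer in the run is within $\tau/2+\tau/2$ of the true value for $f$ under $(\mu+\nu)/2$. So $h$ has error at most $\frac12-\gamma$ under this distribution. The last coordinate of $\Phi$ shows that its error is at least $\frac12-\tau/2$, which contradicts $\tau\le\gamma$. $\square$

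The *mirror step* makes a mirror run on $\mu=D^+/p$. By Lemma 2 this takes $O(N)$ queries of tolerance $\Omega(\tau)$.

By Lemma 6, the point $\mu[\Phi]$ has $\ell_\infty$ distance more than $\tau$ from the polytope spanned by $\Phi(f^{-1}(-1))$. Hence there are $\lambda$ with $\|\lambda\|_1=1$ and $c\in[-1,1]$ such that $\lambda\cdot\Phi\le c$ on $f^{-1}(-1)$ and $\lambda\cdot\mu[\Phi]\ge c+\tau$. The function $u^*=(\lambda\cdot\Phi-c)/2$ is nonpositive on negative examples, so
$$\beta[u^*]=D^+[u^*]+D^-[|u^*|]\ge\tau/8+D^-[|u^*|].$$
The step therefore applies Lemma 5, with $r=\tau/8$, to the coordinates of $\Phi$ and the constant $1$. It obtains gain $\Omega(\tau)$, and Lemma 4 gives the following.

**Theorem 1** *If $\mathcal F$ has an $(N,\tau,\gamma)$ weak learner $W$, then it can be learned to error $\varepsilon$ with*
$$O\Big(\frac N\tau\,\min\Big\{N,\sqrt{\frac{\log N}{\tau}}\Big\}\log\frac1\varepsilon\Big)$$
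*real queries of tolerance $\Omega(\tau\varepsilon)$. The running time is polynomial in $N$, $1/\tau$, $\log\frac1\varepsilon$ and the time needed to run $W$ and evaluate its queries and hypotheses.*

### 4.3 Boosting via Corrected Mirror Runs

The mirror step is weak when $\tau$ is much smaller than $\gamma$. It asks the negative examples to imitate $D^+$ to within $\tau$, although an imitation that is wrong on a set of mass about $\gamma$ would already refute $W$.

We now use this slack. As queries arrive, we set aside *outliers*, on which we no longer ask for an imitation. Doing so disturbs the answers already given, and we repair them by small reweightings of $D^-$. Removing outliers from a fixed feature space goes back to Blum, Frieze, Kannan and Vempala (1998). The difficulty here is that later features depend on earlier answers, which cannot be withdrawn.

Set
$$s=\gamma/8,\qquad\xi=\tau/(400k^2).$$
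All estimates before the final use of Lemma 5, including $\hat p$, have tolerance $\xi$. We run $W$ once, in $k$ stages. Stage $i$ introduces a Boolean feature $g_i$:
$$g_1=1,\qquad g_i=\chi_{i-1}(\cdot,-1)\ \ (2\le i\le N+1),\qquad g_k=1_{\{h=1\}}.$$
Here $\chi_1,\dots,\chi_N$ are the queries of $W$, and $h$ is its output. Write $\Phi_i=(g_1,\dots,g_i)$.

**Frames.** A *frame* at stage $i$ consists of a basis $z_1,\dots,z_i$ of $\mathbb R^i$ and signed measures $\sigma_j=w_jD^-$, with each $w_j$ known, such that
$$|w_j|\le1,\qquad D^-[|w_j|]\le2s,\qquad\|z_j-\sigma_j[\Phi_i]\|_\infty\le2\xi.\tag{2}$$
Its *coordinate functions* $\ell_j$ are defined by $\Phi_i(x)=\sum_j\ell_j(x)z_j$. Its *outlier sets* are $O_j=\{|\ell_j|>4/s\}$. The frame is *settled* if $D^-(O_j)\le2s$ for all $j$.

The proof below adapts the determinant argument for barycentric spanners of Awerbuch and Kleinberg (2008).

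**Lemma 7** *A settled frame can be found at each stage, as the features arrive, with $O(k^2L)$ queries in total.*

**Proof:** To begin stage $i$, append to each old $z_j$ an estimate of $\sigma_j[g_i]$, and add $z_i=\xi e_i$ with $\sigma_i=0$. This gives a frame. It leaves $\Delta=|\det(z_1,\dots,z_i)|/\xi^i$ unchanged, and at the start of stage 1 we have $\Delta=1$.

Estimate every $D^-(O_j)$. If all the estimates are below $s$, the frame is settled. Otherwise take $j$ whose estimate $\hat o$ is at least $s$. Since $\xi\le s/2$, the ratio $D^-(O_j)/\hat o$ lies in $[\frac12,\frac32]$. Put
$$w=(s/\hat o)\,\mathrm{sign}(\ell_j)\,1_{O_j},\qquad\sigma=wD^-.$$
Then $|w|\le1$, $D^-[|w|]\le2s$ and $\sigma[\ell_j]\ge2$.

Write $\ell_j=\lambda\cdot\Phi_i$, where $\lambda$ is the $j$th vector of the dual basis. Let $z$ be an estimate of $\sigma[\Phi_i]$ plus the vector $\xi\,\mathrm{sign}(\lambda)$. Then $\|z-\sigma[\Phi_i]\|_\infty\le2\xi$ and $\lambda\cdot z\ge\sigma[\ell_j]\ge2$. Replace $(z_j,\sigma_j)$ by $(z,\sigma)$, and repeat.

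Each replacement multiplies $\Delta$ by $\lambda\cdot z\ge2$. By (2), all entries of the basis vectors have absolute value at most $1$, so Hadamard's inequality gives $\Delta\le(\sqrt k/\xi)^k$. There are thus $O(kL)$ replacements over all stages. Each replacement takes $O(k)$ queries, and each stage takes $O(k)$ more. $\square$

Denote the settled frame of stage $i$ by $z_{ij},\sigma_{ij},\ell_{ij}$, for $j\le i$. Let $F_i$ be the set of points lying in no outlier set of the settled frames of stages $1,\dots,i$.

The function $\ell_{11}$ is constant and $D^-(X)>2s$, so $F_1=X$. For $i\ge2$ put $R_i=F_{i-1}\setminus F_i$. Then $D^-(R_i)\le2ks$.

**Tests.** On a set as small as $R_i$, a slight imbalance between the labels already gives large gain.

**Lemma 8** *Let $|u|\le1$ and $D^-[|u|]\le2ks$. With two queries we can do one of the following:*

1. *find a function of gain $\Omega(\gamma/k^5)$;*
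2. *certify that $|\beta[u]|\le s/(8k^2)$, and estimate $\beta[u]$ within $2\xi$ by a number obeying the same bound.*

**Proof:** Let $a=2ks$ and $t=s/(48k^2)$, and note that $\xi\le t$. Estimate $\beta[u_+]$ and $\beta[u_-]$, where $u_\pm\ge0$ are the positive and negative parts of $u$. If both estimates are below $2t$ in absolute value, the second outcome holds.

Otherwise one of the parts, say $u'$, has $|\beta[u']|\ge t$, and we know the sign of $\beta[u']$. Let $\eta=t/(8a)$, and take $v=\pm\eta u'$ with that sign. Since $D[(u')^2]\le D[u']\le2a+|\beta[u']|$,
$$G(v)\ge(\eta-\eta^2)|\beta[u']|-2a\eta^2\ge\frac{\eta t}2-2a\eta^2=\frac{t^2}{32a}=\Omega(\gamma/k^5).\qquad\square$$

At stage $i\ge2$ we apply this test to $\frac s4\ell_{i-1,j}1_{R_i}$ for each $j<i$. These functions are bounded by $1$ because $R_i\subseteq F_{i-1}$. After stage $k$ we also apply it to $g_k1_{R_i}$ for $2\le i\le k$.

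If any test has the first outcome, the step returns that function. Assume from now on that all tests have the second outcome. Then the numbers
$$\alpha_{ij}=\beta[\ell_{i-1,j}1_{R_i}]\qquad(j<i\le k)$$
satisfy $|\alpha_{ij}|\le1/(2k^2)$, and so
$$\sum_{i,j}|\alpha_{ij}|\le\tfrac14.\tag{3}$$
We hold estimates $\hat\alpha_{ij}$, accurate to $8\xi/s$, which also satisfy (3).

**Answers.** Define signed measures
$$c_i=\sum_{j<i}\alpha_{ij}\sigma_{i-1,j},\qquad B_i=D^-+1_{F_i}\beta+\sum_{l=2}^ic_l.$$
Apart from the corrections $c_l$, the measure $B_i$ equals $D^+$ on $F_i$ and $D^-$ elsewhere. In particular $B_1=D^+$. We answer $W$ as if the negative examples had measure $B_i$.

The corrections keep old answers accurate. Indeed, $B_i-B_{i-1}=c_i-1_{R_i}\beta$, and $\beta[1_{R_i}\Phi_{i-1}]=\sum_j\alpha_{ij}z_{i-1,j}$. Therefore
$$(B_i-B_{i-1})[\Phi_{i-1}]=\sum_{j<i}\alpha_{ij}\big(\sigma_{i-1,j}[\Phi_{i-1}]-z_{i-1,j}\big).$$
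Summing over later stages and using (2) and (3), we obtain
$$|B_k[g_i]-B_i[g_i]|\le\xi\qquad\text{for all }i.\tag{4}$$

At stage $i$ we estimate $B_i[g_i]$ as follows. Replacing each $\alpha$ by $\hat\alpha$ changes it by at most $(k^2/2)(8\xi/s)(2s)=8k^2\xi$. The resulting expression is a sum of two real queries, one for $(D^-+1_{F_i}\beta)[g_i]$ and one for the corrections. By (4), the estimate $\hat b_i$ obtained from them satisfies
$$|\hat b_i-B_k[g_i]|\le(8k^2+3)\xi\le9k^2\xi.\tag{5}$$
For $2\le i\le N+1$, we also obtain an estimate $\hat a_i$ of $D^+[\chi_{i-1}(\cdot,1)]$. We answer the query $\chi_{i-1}$ with $(\hat a_i+\hat b_i)/(2\hat p)$.

The correctness of $W$ now implies that no moderate reweighting of $D^-$ can take the place of $1_{F_k}\beta$.

**Lemma 9** *There is no $\omega:X\to[-\frac12,\frac12]$ with $\|D^-[\omega\Phi_k]-\beta[1_{F_k}\Phi_k]\|_\infty\le\xi$.*

**Proof:** Suppose that $\omega$ exists, and let $B=D^-+\omega D^-+\sum_ic_i$. By (2) and (3), $B$ has density at least $1-\frac12-\frac14$ with respect to $D^-$. It is thus a nonnegative measure on $f^{-1}(-1)$. Moreover,
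$$\|B[\Phi_k]-B_k[\Phi_k]\|_\infty\le\xi.\tag{6}$$
By (4) with $i=1$ and by (6), $|B[1]-p|\le2\xi$. Let $Z=p+B[1]$. Then $Z\ge\frac12$ and $|Z-2\hat p|\le4\xi$.

Consider the distribution $D'=(D^++B)/Z$. Under $D'$, the true value of $\chi_{i-1}$ is
$$\big(D^+[\chi_{i-1}(\cdot,1)]+B[g_i]\big)/Z.$$
By (5), (6) and Lemma 2, our answer differs from it by at most $(11k^2+4)\xi/0.6\le\tau$. The whole run is therefore valid for $f$ and $D'$. So $h$ has advantage $\gamma$ under $D'$, that is,
$$(D^+-B)[h]\ge2\gamma Z\ge\gamma.$$

On the other hand, $D^+-B_k=\sum_{i\ge2}(1_{R_i}\beta-c_i)$. The last group of tests, together with (2) and (3), gives
$$|(D^+-B_k)[g_k]|\le k\cdot\frac s{8k^2}+\frac14\cdot2s\le s.$$
Since $h=2g_k-1$, we conclude that $(D^+-B)[h]\le2(s+\xi)+2\xi\le3s<\gamma$. This is a contradiction. $\square$

**Completing the step.** The map $\Phi_k$ takes finitely many values. Hence the vectors $D^-[\omega\Phi_k]+e$, with $|\omega|\le\frac12$ and $\|e\|_\infty\le\xi$, form a polytope. By Lemma 9 it does not contain $\beta[1_{F_k}\Phi_k]$. A separating hyperplane, suitably scaled, gives a function $\ell=\lambda\cdot\Phi_k$ with
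$$1=\beta[1_{F_k}\ell]>\tfrac12D^-[|\ell|]+\xi\|\lambda\|_1.\tag{7}$$

In the last frame we have $\ell=\sum_j(\lambda\cdot z_{kj})\ell_{kj}$. By (2) and (7),
$$|\lambda\cdot z_{kj}|\le D^-[|\ell|]+2\xi\|\lambda\|_1<2.$$
The functions $u_j=\frac s4\ell_{kj}1_{F_k}$ are known and bounded by $1$. The combination
$$u^*=\frac s{8k}\,\ell\,1_{F_k}=\sum_j\frac{\lambda\cdot z_{kj}}{2k}\,u_j$$
has coefficients of $\ell_1$ norm at most $1$. By (7), $\beta[u^*]=s/(8k)\ge\frac12D^-[|u^*|]$. Lemma 5 thus finds a function of gain $\Omega(\gamma/k)$ with $O(k^2)$ further queries of tolerance $\Omega(\gamma/k)$.

We call this procedure the *corrected step*. It has $q=O(N^2L)$, tolerance $\Omega(\tau/N^2)$ and gain $\Omega(\gamma/N^5)$. Lemma 4 now gives the following.

**Theorem 2** *If $\mathcal F$ has an $(N,\tau,\gamma)$ weak learner $W$, then it can be learned to error $\varepsilon$ with $O(N^7L\,\gamma^{-1}\log\frac1\varepsilon)$ real queries of tolerance $\Omega(\tau\varepsilon/N^2)$. The running time is polynomial in $N$, $L$, $1/\gamma$, $\log\frac1\varepsilon$ and the time needed to run $W$ and evaluate its queries and hypotheses.*

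## 5 General Bounds That Do Not Depend on the Accuracy

Lemma 4 pays for $\log(m/\varepsilon)$, where $m$ bounds the mass of the region still to be learned. In this section we reduce that mass to $2^{O(N)}\varepsilon$ with a number of queries that does not depend on $\varepsilon$. We then show how far the resulting bounds are optimal.

### 5.1 General Upper Bounds

Fix one of the three steps, and let $C$ be its cost and $\xi$ its tolerance. In each case we may take $\xi\le\tau$ and $\log(1/\xi)=O(L)$. We first show that $\mathcal F$ is finite and bound its size.

**Lemma 10** *There is a map $\mathrm{sig}:X\to\{0,1\}^{2N+1}$ such that every member of $\mathcal F$ is a function of $\mathrm{sig}(x)$.*

**Proof:** Run $W$, answering each query $\chi$ with $(\chi(x,1)+\chi(x,-1))/2$. Let the *signature* $\mathrm{sig}(x)$ list these $2N$ bits, followed by the value at $x$ of the output $h$.

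Suppose that $\mathrm{sig}(x)=\mathrm{sig}(x')$ but $f(x)\ne f(x')$ for some $f\in\mathcal F$. The runs for $x$ and $x'$ coincide, and their answers are exact for $f$ under the uniform distribution on $\{x,x'\}$. But $h(x)=h(x')$, so $h$ has error $\frac12$, a contradiction. $\square$

The next lemma is the counting argument behind the VC-dimension lower bound of Kearns (1998).

**Lemma 11** *Suppose that $\mathcal F$ shatters a set of $d$ points, and that an algorithm learns $\mathcal F$ to error $\frac14$ with $q$ queries under the uniform distribution on that set. If valid answers can always be chosen from a fixed set of $R$ numbers, then $q\log_2R\ge d/6$.*

**Proof:** With such answers the algorithm has at most $R^q$ possible outputs. Each output is within distance $\frac14$ of at most $\sum_{i\le d/4}\binom di\le2^{5d/6}$ of the $2^d$ labellings. $\square$

Apply this to the algorithm of Lemma 4 with $\varepsilon=\frac14$, rounding true values to a grid of $O(1/\xi)$ points. We find that the VC-dimension $d$ of $\mathcal F$ is $O(CL)$. By the lemma of Sauer (1972), a class of VC-dimension $d$ on $M$ points has at most $(M+1)^d$ members. Together with Lemma 10, this gives
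$$\log|\mathcal F|=O(NCL).\tag{8}$$

When the tolerance is very small compared with the mass of an event, an example can be read from that event one bit at a time. Extraction of this kind appears, for instance, in Abbe, Kamath, Malach, Sandon and Srebro (2021).

**Lemma 12** *Let $U\subseteq X$, and let $r$ Boolean functions of the labelled example be given. With $2r$ Boolean queries of tolerance $\delta$, we can find values for these functions such that the examples in $U$ taking those values have mass at least $2^{-r}D(U)-2\delta$.*

**Proof:** Split the current event by the next function, estimate both halves, and keep the half with the larger estimate. An event of mass $a$ is replaced by one of mass at least $a/2-\delta$. Iterating gives the bound. $\square$

We now describe the learner. It is a halving algorithm (Littlestone, 1988). Its division into lopsided and contested points follows the certificate method of Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins (1996). The new ingredient is that a mirror run supplies a short list containing a counterexample, even when the tolerance is far too coarse to extract one.

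The learner maintains a set $V$ containing $f$, initially $V=\mathcal F$. For $y\in\{-1,1\}$, let $A_y$ be the set of points at which fewer than $|V|/(2k)$ members of $V$ take the value $y$. These two sets are disjoint. Put
$$E_y=A_y\cap f^{-1}(y),\qquad U=X\setminus(A_1\cup A_{-1}),\qquad M=2^{2N+4}\varepsilon.$$
Each iteration estimates $D(E_1)$, $D(E_{-1})$ and $D(U)$ within $\varepsilon/16$. It then takes the first of the following cases that applies.

*Case 1: the estimate of some $D(E_y)$ is at least $\varepsilon/8$.* Then $D(E_y)\ge\varepsilon/16$. Let $\mu$ be $D$ conditioned on $E_y$. Make a mirror run on $\mu$, and obtain an estimate $\hat a$ of $\mu[\Phi]$ within $\tau/2$ in each coordinate. By Lemma 2 this takes $O(N)$ Boolean queries of tolerance $\Omega(\tau\varepsilon)$.

Without further queries, choose a distribution $\nu$ on at most $k$ points of $A_y$ such that $\|\nu[\Phi]-\hat a\|_\infty\le\tau/2$. One exists by Carathéodory's theorem, because $\mu[\Phi]$ lies in the convex hull of $\Phi(A_y)\subseteq\mathbb R^{N+1}$.

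By Lemma 6, $f$ takes the value $y$ somewhere on the support of $\nu$. Keep only those members of $V$ which do the same. By the definition of $A_y$, fewer than $k\cdot|V|/(2k)=|V|/2$ remain.

*Case 2: the estimate of $D(U)$ is at least $M$.* Then $D(U)>M/2$. Apply Lemma 12, with $\delta=\varepsilon$, to the $2N+2$ bits formed by the signature and the label. The resulting event has mass greater than $2^{-2N-2}M/2-2\varepsilon=0$.

We have thus found the signature and the true label of some point of $U$. By Lemma 10, the signature determines the value of each member of $V$ at that point. Delete the members that disagree with the label. By the definition of $U$, there are at least $|V|/(2k)$ of them.

*Case 3: otherwise.* Now $D(E_1)+D(E_{-1})\le3\varepsilon/8$ and $D(U)\le2M$. Apply Lemma 4 to $U$, with $m=2M$ and accuracy $\varepsilon/2$, and simulate its queries by Lemma 3. Output the resulting hypothesis on $U$ and the constant $-y$ on each $A_y$. The error is at most $\varepsilon$.

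We next count queries. Cases 1 and 2 retain $f$ and delete at least a $1/(2k)$ fraction of $V$, so they occur at most $2k\ln|\mathcal F|$ times. Each occurrence takes $O(N)$ queries. By (8), their total is $O(N^3LC)$.

In Case 3 we have $m/\varepsilon=2^{O(N)}$. There are therefore $O(CN)$ real queries, each simulated by $O(N+L)$ Boolean queries. The whole algorithm asks $O(N^3LC)$ Boolean queries, all of tolerance $\Omega(\xi\varepsilon)$.

Finally we bound the query space. After decreasing the tolerances by a constant factor, the learner needs to retain only the following information.

- The outcomes of its comparisons, which take one bit each.
- The conditional estimates of Case 1, rounded to a grid of spacing $\Theta(\tau)$. These take $O(L)$ bits each.
- The answers to the real queries of Case 3, rounded to a grid of spacing $\Theta(\xi\varepsilon)$. These have magnitude $O(M)$, so they take $O(N+L)$ bits each.

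This record has $O(N^3L^2C)$ bits. Every query is determined by the record so far and by the position of the query in the run. Hence $\log|\mathcal Q|=O(N^3L^2C)$.

The corrected, plain and mirror steps have costs $O(N^7L/\gamma)$, $N/\gamma^2$ and $O(N^2/\tau)$, respectively. Substituting them proves our main result.

**Theorem 3** *Suppose that $\mathcal F$ has an $(N,\tau,\gamma)$ weak learner. For every $\varepsilon$, the class $\mathcal F$ can be learned to error $\varepsilon$ in each of the following ways:*

*(a) with $O(N^{10}L^2/\gamma)$ Boolean queries of tolerance $\Omega(\tau\varepsilon/N^2)$;*

*(b) with $O(N^4L\min\{\gamma^{-2},N/\tau\})$ Boolean queries of tolerance $\Omega(\tau\varepsilon)$.*

*In both cases the query space is finite. The logarithm of its size, and hence its VC-dimension, is at most $O(L)$ times the stated bound on the number of queries.*

A strong learner run with a constant accuracy parameter is a weak learner. We therefore obtain the following strengthening of Theorem 5 and Corollary 1 of Aslam and Decatur.

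**Corollary 1** *Suppose that $\mathcal F$ can be learned to error $\frac14$ with $N$ Boolean queries of tolerance $\tau$. Then it can be learned to every error $\varepsilon$ with $O(N^4L)$ Boolean queries of tolerance $\Omega(\tau\varepsilon)$, drawn from a query space with $\log|\mathcal Q|=O(N^4L^2)$.*

### 5.2 Polynomial Time over the Boolean Cube

The learner above enumerates $V$ and $X$. It is needed only when $\varepsilon$ is so small that this enumeration is affordable.

**Theorem 4** *Let $X=\{0,1\}^n$. Suppose that $\mathcal F$ has an $(N,\tau,\gamma)$ weak learner which runs in time $T$, and whose queries and hypotheses can be evaluated in time $T$. Then $\mathcal F$ can be learned to error $\varepsilon$ in time $\mathrm{poly}(T,n,L,1/\gamma,1/\varepsilon)$ with Boolean queries of tolerance $\Omega(\tau\varepsilon)$. Both the number of queries and $\log|\mathcal Q|$ are at most $\mathrm{poly}(n,N,L,1/\gamma)$.*

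**Proof:** Use the plain step, so that $C=N/\gamma^2$. Consider the algorithm of Lemma 4 with $U=X$, $m=1$ and accuracy $2^{-n-1}$. Under the uniform distribution it outputs $f$ exactly. It asks $O(Cn)$ queries, and valid answers can be chosen from a grid of $2^{O(n+L)}$ numbers.

Run this algorithm on every sequence of grid answers, discarding runs that fail or exceed its resource bounds. The outputs form a class $\mathcal F'\supseteq\mathcal F$. For some $K=\Theta(Cn(n+L))$, we have $|\mathcal F'|\le2^K$, and the truth tables of $\mathcal F'$ can be listed in time $2^{O(K)}\mathrm{poly}(T)$.

If $\varepsilon\ge2^{-K}$, do not construct $\mathcal F'$, and use Lemmas 4 and 3 directly. They give $O(CK(K+L))$ Boolean queries in polynomial time.

If $\varepsilon<2^{-K}$, run the learner of Section 5.1 with $V=\mathcal F'$, with $\mathrm{sig}(x)=x$ and with $M=2^{n+3}\varepsilon$. Its analysis needs $f\in\mathcal F$ and $f\in V$, but it does not need the other members of $V$ to lie in $\mathcal F$. It asks $O(NK(N+n)+Cn(n+L))$ queries.

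In Case 1, $\nu$ can be found by trying all supports of size at most $k$ and solving a linear program for each. Since $nk=O(K)$, all computation takes time $2^{O(K)}\mathrm{poly}(T)$, including the evaluation of queries and of the hypothesis. This is polynomial in $T$ and $1/\varepsilon$.

In both branches, the rounding argument of Section 5.1 bounds $\log|\mathcal Q|$. $\square$

**Corollary 2** *Every class over $\{0,1\}^n$ that is SQ learnable in polynomial time is SQ learnable in polynomial time with $\mathrm{poly}(n,\mathrm{size}(f))$ queries, however small $\varepsilon$ is, and with tolerance $\varepsilon/\mathrm{poly}(n,\mathrm{size}(f))$.*

### 5.3 Specific Lower Bounds

Tolerance $O(\varepsilon)$ is necessary in general (Kearns, 1998), so Theorem 3 is optimal with respect to $\varepsilon$. For the dependence on $\gamma$, let $\mathcal F$ consist of all functions on $\{0,1\}^r$. Put $d=2^r$ and $\tau=\gamma=1/(16d)$.

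A weak learner first applies Lemma 12 to the $r+1$ bits of the labelled example. It finds a point $x_0$ of mass at least $1/(2d)-2\tau=3/(8d)$, together with its label. Consider the two hypotheses that are correct at $x_0$ and constant elsewhere. Their errors sum to $1-D(x_0)$. The one with the smaller estimated error therefore has error at most
$$\frac{1-D(x_0)}2+\tau\le\frac12-\gamma.$$
This learner asks $2r+4$ queries.

Under the uniform distribution, the exact value of a Boolean query is one of $d+1$ numbers. Lemma 11 now gives the following.

**Theorem 5** *For arbitrarily small $\gamma$ there is a class with an $(O(\log\frac1\gamma),\gamma,\gamma)$ weak learner for which learning to error $\frac14$ requires $\Omega\big(1/(\gamma\log\frac1\gamma)\big)$ Boolean queries, whatever their tolerance.*

For this class $N$ and $L$ are $O(\log\frac1\gamma)$. So Theorem 3(a) is tight up to a factor polylogarithmic in $1/\gamma$.

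Both of our improvements rely on the weak learner being deterministic. Consider the indicator functions of the $d$-element subsets of a large finite set. If $p=\Pr[f=1]\le\frac38$, the constant $-1$ is a weak hypothesis. If $p\ge\frac14$, a uniformly random $h$ satisfies
$$\mathbf E\,\beta[h]^2=\sum_xD(x)^2\ge\frac1{16d},\qquad\mathbf E\,\beta[h]^4\le3\big(\mathbf E\,\beta[h]^2\big)^2.$$
By the Paley–Zygmund inequality, $|\beta[h]|\ge1/(8\sqrt d)$ with probability at least $3/16$. For any constant confidence, there is thus a randomized weak learner with $N=O(1)$ and $\tau,\gamma=\Theta(1/\sqrt d)$, whatever the size of the domain.

Now take $1/\varepsilon\ge d^2$ and a domain of more than $1/\varepsilon$ points. The proof of Theorem 8 of Aslam and Decatur shows that a randomized learner for this class with failure probability at most $\frac18$ needs
$$\Omega\left(\frac{d\log(1/\varepsilon)}{\log(d\log(1/\varepsilon))}\right)$$
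Boolean queries. For randomized weak learners, therefore, the factor $\gamma^{-2}\log\frac1\varepsilon$ is necessary up to its own logarithm. There is no conflict with Theorem 3, since by Lemma 10 a deterministic weak learner for these instances already needs $N=\Omega(\log\frac1\varepsilon)$.

## 6 Discussion

For deterministic SQ learning, Theorems 3 and 5 determine the dependence of the query complexity on $\varepsilon$. They also determine the exponent of $1/\gamma$ when factors polynomial in $N$ and $L$ are allowed.

The dependence on $N$ remains open, and our bounds do not beat smooth boosting for every setting of the parameters. Theorem 1 does so, at the same tolerance, when $\tau=\Theta(\gamma)$ and $\log N=o(1/\gamma)$. Theorem 2 asks fewer queries when $N^6L=o(1/\gamma)$. Removing the factor $\log\frac1\varepsilon$ pays once that factor exceeds a polynomial in the other parameters. It would be interesting to know whether $\tilde O(N/\gamma)$ queries always suffice, and whether the bound of Theorem 3(a) can be attained in polynomial time.

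Since the tolerance is still proportional to $\varepsilon$, the standard simulations with classification noise still use a number of examples quadratic in $1/\varepsilon$. We make no claim about that exponent.

## References

Abbe, E., P. Kamath, E. Malach, C. Sandon and N. Srebro. (2021). On the power of differentiable learning versus PAC and SQ learning. In *NeurIPS*.

Alon, N., A. Gonen, E. Hazan and S. Moran. (2021). Boosting simple learners. In *STOC*.

Aslam, J. A. and S. E. Decatur. (1998). General bounds on statistical query learning and PAC learning with noise via hypothesis boosting. *Information and Computation*, 141(2):85–118.

Awerbuch, B. and R. Kleinberg. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1).

Barak, B., M. Hardt and S. Kale. (2009). The uniform hardcore lemma via approximate Bregman projections. In *SODA*.

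Blum, A., A. Frieze, R. Kannan and S. Vempala. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22:35–52.

Bshouty, N. and V. Feldman. (2002). On using extended statistical queries to avoid membership queries. *Journal of Machine Learning Research*, 2.

Daniely, A. and V. Feldman. (2019). Locally private learning without interaction requires separation. In *NeurIPS*.

d'Aspremont, A. (2008). Smooth optimization with approximate gradient. *SIAM Journal on Optimization*, 19(3).

Domingo, C. and O. Watanabe. (2000). MadaBoost: A modification of AdaBoost. In *COLT*.

Feldman, V. (2017). A general characterization of the statistical query complexity. In *COLT*.

Feldman, V., C. Guzmán and S. Vempala. (2017). Statistical query algorithms for mean vector estimation and stochastic convex optimization. In *SODA*.

Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2).

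Hellerstein, L., K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. (1996). How many queries are needed to learn? *Journal of the ACM*, 43(5).

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*, 2(4).

Prairie, A. and L.-Y. Tan. (2026). Boosting with list-decodable codes. arXiv:2607.05791.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory Series A*, 13:145–147.

Schapire, R. (1990). The strength of weak learnability. *Machine Learning*, 5(2).

Schapire, R. and Y. Singer. (1999). Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3).

Servedio, R. (2003). Smooth boosting and learning with malicious noise. *Journal of Machine Learning Research*, 4:633–648.

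Valiant, L. (1984). A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142.

Warmuth, M., K. Glocer and G. Rätsch. (2007). Boosting algorithms for maximizing the soft margin. In *NIPS*.
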